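# Steering and Exponentially Fast Concentration by Intermittent Diffusion on Generic Two-Scale Morse Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Intermittent diffusion (ID) perturbs a gradient flow by a noise that is switched on and off. We show that a suitable choice of switching times can be exponentially more efficient than every cooling schedule. Our objectives are $g_L(x)=G(x/L,x)$ on an $n$-dimensional torus with $L^n$ cells, where $G$ is smooth and periodic and every $G(z,\cdot)$ is a Morse function. Fix $0<r\le1$. For a $C^\infty$-open and dense set of such $G$, all large $L$, and $e^{-cL}\le\varepsilon\le1/2$, there is a deterministic on–off schedule of length $O(L\log(1/\varepsilon))$ that brings a uniformly distributed initial state within distance $rL$ of a given global minimizer with probability at least $1-\varepsilon$. Every nonincreasing schedule needs time at least $c\max\{L^2,\varepsilon^{-c}\}$ to do the same with its final state. At the smallest $\varepsilon$, the two times are $O(L^2)$ and $e^{\Omega(L)}$. For a residual set of such $G$, we also prove that one schedule can make finitely many trajectories follow prescribed non-colliding routes on the scale $L$, up to a change of speed, with probability exponentially close to 1. The schedules depend on $G$ and on the target.

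## 1 Introduction

Several standard test functions for the global optimization problem

$$\min_{x\in\Omega} g(x) \tag{1.1}$$

consist of many similar wells whose depth and shape change slowly across the domain. The gradient flow stops in the first well that it meets. The usual remedy is to add noise and run

$$dX_t=-\nabla g(X_t)\,dt+\sigma(t)\,dW_t. \tag{1.2}$$

The only freedom in (1.2) is the scalar function $\sigma(t)$, called the schedule. This paper asks how much can be achieved with it.

In simulated annealing the schedule decreases. Following [7], we call this *continuous diminishing diffusion* (CDD), and we include all nonincreasing schedules under that name. Convergence for $\sigma(t)=c/\sqrt{\log t}$ with $c$ large was proved in [6, 11], and the critical constant was studied in [13]. The known error bounds decay as a power of $t$ [15, 22]. For finite state spaces, Catoni [5] identified the best power that cooling can attain. More recently, decreasing noise was shown to beat constant noise exponentially in the dimension on certain block-separable functions [17]. Other methods use more than a schedule. Examples are a temperature that depends on the state [10], exchanges between trajectories [8], and restarts with a record of the best state [14].

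Chow, Yang and Zhou [7] proposed to switch the noise on and off, and called the method *intermittent diffusion* (ID). With the temperature $\theta=\sigma^2/2$, the density of (1.2) solves

$$p_t=\nabla\cdot(p\nabla g)+\theta(t)\Delta p, \tag{1.3}$$

so ID alternates between a parabolic and a hyperbolic equation. Their experiments on functions with many wells suggested that this alternation concentrates the density much faster than CDD. They proved that a prescribed sequence of minimizers is visited with positive probability. They left open how to choose the noise so that the trajectory takes an efficient route [7, Remarks 2.1 and 3.3], and suggested letting $\sigma$ depend on $x$ for this purpose.

We address these questions for two-scale objectives

$$g_L(x)=G(x/L,x), \tag{1.4}$$

where $G(z,y)$ is smooth, periodic in both variables, and Morse in $y$ for each $z$. The domain has $L$ cells in each direction. Suppose that the initial state is uniform, and that the final state must lie within distance $rL$ of a given global minimizer with probability at least $1-\varepsilon$. Here $0<r\le1$ is fixed. For a $C^\infty$-open and dense set of these $G$, large $L$, and $e^{-cL}\le\varepsilon\le1/2$, we prove that the times needed satisfy

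$$T_{\rm ID}\le C\,L\log(1/\varepsilon),\qquad T_{\rm CDD}\ge c\max\{L^2,\varepsilon^{-c}\}. \tag{1.5}$$

For a residual set of these $G$, we also prove that the switching times alone can lead several trajectories along different prescribed routes on the scale $L$. No dependence of $\sigma$ on $x$ is needed.

These results compare the best schedules in two classes. On both sides of (1.5) the schedule may depend on $G$ and on the target, so we do not obtain a black-box algorithm. The constants are not explicit. The lower bound concerns the law of the final state, as in the classical theory of annealing, and does not cover methods that restart or keep records.

The mechanism is the temperature ratchet: an oscillating temperature produces a mean velocity in an asymmetric periodic potential [19, 20]. See [18] for a treatment of ratchets by homogenization. Dykman, Rabitz, Smelyanskiy and Vugmeister [9] observed, for an oscillating force and weak noise, that the direction of motion is governed by Fourier transforms along the escape paths and can change with the frequency. We use that idea. Steering many systems with one input is the subject of ensemble control; see [1] for genericity results in a deterministic setting.

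Our main step is to show that, for generic $G$, modulations of the temperature imitate an *arbitrary* force field on the large scale, up to a positive factor and a small error. It has two ingredients. One is an estimate for stationary currents that stays uniform as the temperature tends to zero. It needs no transversality of stable and unstable manifolds and allows saddles of equal height. The other is a construction of $C^\infty$-small perturbations of $G$ that respond to a chosen frequency at a chosen place.

Section 2 describes the landscapes and the steering procedure. Section 3 states and proves the results for ID. Section 4 proves the lower bound for CDD.

## 2 The Steered Intermittent Diffusion Algorithm

Let $n\ge1$ and $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$. Define

$$\mathcal M=\{G\in C^\infty(\mathbb T^n\times\mathbb T^n):\ G(z,\cdot)\text{ is a Morse function for every }z\}.$$

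This set is open in the $C^\infty$ topology. It is therefore a Baire space, and its residual subsets are dense. For a positive integer $L$, we consider (1.2) with $g=g_L$ on $\Omega_L=(\mathbb R/2\pi L\mathbb Z)^n$. Every derivative of $g_L$ is bounded uniformly in $L$.

Fix a noise level $\sigma_0>0$ and put $\theta_0=\sigma_0^2/2$. An *ID schedule* is a function

$$\sigma(t)=\sigma_0\sum_j I_{[S_j,T_j]}(t) \tag{2.1}$$

with finitely many disjoint intervals. A *pattern* is a measurable function $\theta:[0,S]\to[0,\theta_0]$. It is an *on–off pattern* if it comes from an ID schedule.

Over a bounded time the slow variable $z=X/L$ hardly changes. We therefore test a pattern on the frozen equation in $\mathbb R^n$,

$$dY_t=-\nabla_yG(z,Y_t)\,dt+\sqrt{2\theta(t)}\,dW_t,\qquad Y_0=y. \tag{2.2}$$

**Definition 2.1.** A Lipschitz vector field $v$ on $\mathbb T^n$ is *admissible* for $G$ if, for every $\varepsilon>0$, there are a pattern on some interval $[0,S]$ and a number $\lambda>0$ such that

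$$|\mathbb E[Y_S-y]-\lambda v(z)|\le\varepsilon\lambda\qquad\text{for all }z,y. \tag{2.3}$$

A *move* is a map of $\mathbb T^n$ obtained by following finitely many admissible fields in succession, forward in time.

Positive combinations of admissible fields are admissible. For a sum, run $m_1$ copies of one pattern and then $m_2$ copies of the other, with $m_1\lambda_1/(m_2\lambda_2)$ close to 1. The claim follows from the Markov property, because (2.3) is uniform in $y$.

We shall see that an ID schedule of length $O(L)$ makes $X/L$ perform any given move with high accuracy. The algorithm is built from moves as follows.

1. Choose a small box $B\subset\mathbb T^n$ and a move $\Phi^0$ that shrinks $B$ toward its center.

2. Choose moves $\Psi_0,\dots,\Psi_m$. Each must send $\Phi^0(B)$ into the interior of $B$, and every point of $\mathbb T^n$ must be sent into the interior of $B$ by at least one of them.

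3. Draw $j$ uniformly from $\{0,\dots,m\}$ and run the schedule of $\Psi_j\circ\Phi^0$. We call this one *round*.

4. Perform $N$ independent rounds, with $N$ of order $\log(1/\varepsilon)$.

5. Run the schedule of a move that carries $B$ into the target.

**Remark 2.2.** The indices in Step 3 can be drawn in advance, and the state is never observed. The schedules have the form used in [7, (2.6)]. Unlike in the implementation in [7], the descent phases have fixed lengths and are not run to convergence.

Two examples show where admissible fields come from.

**Example 1.** *A periodic function with a trend.* Let $G(z,y)=f(z)+h(y)$ with $h$ Morse. This is the analogue on the torus of the Shubert function with a quadratic trend in [7]. Here $G\in\mathcal M$, but (2.2) does not depend on $z$. Every admissible field is constant, and every move is a translation. Our theorems show that an arbitrarily $C^\infty$-small change of $G$ makes all five steps possible.

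**Example 2.** *One dimension.* Let $h=G(z,\cdot)$. On each slope between consecutive critical points, let $K_j(t)$ be the value of $(h')^2$ along the gradient flow. Modulate a low temperature weakly with a profile $a(t)$. By Lemma 3.4 and (3.10) below, the resulting velocity, after a positive normalization, tends to

$$\int_{\mathbb R}|\hat a(\omega)|^2\Big(\sum_{\rm rising}|\hat K_j(\omega)|^2-\sum_{\rm falling}|\hat K_j(\omega)|^2\Big)\,d\omega$$

as the temperature tends to zero. These Fourier transforms decay faster than any power. A very small smooth perturbation can therefore decide the sign at a high frequency, and it can do so differently at different $z$.

## 3 An Analysis of the Steered Method

The first theorem concerns routes.

**Theorem 3.1.** *There is a residual set $\mathcal G\subset\mathcal M$ with the following property. Let $G\in\mathcal G$ and $\delta>0$. Let $z_1,\dots,z_k:[0,1]\to\mathbb T^n$ be continuous paths with $z_i(s)\ne z_j(s)$ for all $s$ and $i\ne j$.*

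*Then there are $c,C>0$ such that, for all large $L$, there exist an ID schedule of length $T\le CL$ and a continuous nondecreasing surjection $s:[0,T]\to[0,1]$ for which the solutions $X^i$ with $X^i_0=Lz_i(0)$ satisfy*

$$\mathbb P\Big(\operatorname{dist}\big(X^i_t/L,\,z_i(s(t))\big)\le\delta\ \text{ for all }t\le T,\ i\le k\Big)\ge1-e^{-cL}. \tag{3.1}$$

The second concerns the whole distribution.

**Theorem 3.2.** *For every $r>0$ there is an open and dense set $\mathcal O_r\subset\mathcal M$ with the following property. For $G\in\mathcal O_r$ there are $c,C,L_0>0$ such that, whenever $L\ge L_0$, $x^*\in\Omega_L$ and $e^{-cL}\le\varepsilon\le1/2$, the bound*

$$\mathbb P\big(\operatorname{dist}(X_T,x^*)>rL\big)\le\varepsilon \tag{3.2}$$

*is achieved*

*(i) for uniformly distributed $X_0$, by a deterministic ID schedule of length $T\le CL\log(1/\varepsilon)$;*

*(ii) for every initial point, by a single deterministic ID schedule of length $T\le CL\log(L/\varepsilon)$.*

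*The schedules are concatenations of on–off patterns from a finite list that does not depend on $L$, $x^*$ or $\varepsilon$.*

In particular, $x^*$ may be a global minimizer, and the rate of switching stays bounded as $L\to\infty$.

The proofs rest on six lemmas. The first turns moves into schedules. It is a standard averaging argument.

**Lemma 3.3.** *Let $\Phi_s$, $0\le s\le s_0$, be the intermediate maps of a move for $G$, and let $\delta>0$. There are $c,C,\kappa>0$ and a finite list of on–off patterns with the following property. For large $L$, there are a concatenation of these patterns of length $T\le CL$ and a continuous increasing surjection $s:[0,T]\to[0,s_0]$ such that*

$$\mathbb P\Big(\sup_{t\le T}\operatorname{dist}\big(X_t/L,\Phi_{s(t)}(X_0/L)\big)>\delta\Big)\le e^{-cL}$$

*for every initial point. The same schedule works for every smooth $G'$ with $\|\nabla_y(G'-G)\|_\infty\le\kappa$, once $L$ is large in terms of $\|\nabla_zG'\|_\infty$.*

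*Proof.* By the Markov property and the uniform continuity of the flows, it suffices to treat one field $v$. Take a pattern satisfying (2.3), with $\varepsilon$ to be chosen.

The noise in (2.2) has the law of a Brownian motion evaluated at $2\int_0^t\theta$. By Gronwall's inequality, the solution depends continuously on the noise path, uniformly in $z,y$. There are on–off patterns whose primitives approximate $\int_0^t\theta$ uniformly. We may thus assume that the pattern is on–off, with $2\varepsilon$ in place of $\varepsilon$.

Lift $X$ to $\mathbb R^n$ and put $z=X_0/L$. The gradient of $G'(x/L,x)$ differs from $\nabla_yG(z,x)$ by at most $\kappa+C(1+|x-X_0|)/L$. Gronwall's inequality gives $\mathbb E|X_S-Y_S|\le\varepsilon\lambda$ for small $\kappa$ and large $L$.

Repeat the pattern $\lfloor s_0L/\lambda\rfloor$ times and put $Z_j=X_{jS}/L$. Then

$$Z_{j+1}=Z_j+\frac\lambda L\big(v(Z_j)+\epsilon_j\big)+\frac{M_{j+1}-M_j}{L},\qquad|\epsilon_j|\le3\varepsilon.$$

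Here $M$ is the sum of a martingale with bounded increments and a Brownian motion run for a time $O(L)$. By the maximal forms of Azuma's inequality and the Gaussian tail bound, both stay below $\varepsilon L$ outside an event of probability $e^{-cL}$. Outside that event, the discrete Gronwall inequality gives

$$|Z_j-\Phi_{j\lambda/L}(Z_0)|\le C'\varepsilon+O(1/L),$$

where $C'$ depends only on $v$ and $s_0$. The same type of bound holds between the times $jS$. Choose $\varepsilon$ small and $s(t)$ linear. □

We now introduce notation for the cell problem. Until the end of Lemma 3.8, $\nabla$ and $\Delta$ act on $y$, and $h=G(z,\cdot)$ with $G\in\mathcal M$. All estimates are uniform in $z$. Let $\phi_t$ be the flow of $-\nabla h$, and put

$$K=|\nabla h|^2,\qquad\Sigma=\{(z,y):K=0\}.$$

By compactness, the number of critical points of $h$ is bounded, their Hessians are uniformly nondegenerate, and $|\nabla h|$ is comparable to the distance from them.

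For a constant temperature $\theta>0$, let $A=\theta\Delta-\nabla h\cdot\nabla$ and $P_t=e^{tA}$. Let $\rho$ be the probability density on $\mathbb T^n$ proportional to $e^{-h/\theta}$. The operator $A$ is symmetric in $L^2(\rho)$.

For $\xi\in\mathbb R^n$, let $w_\xi$ solve $Aw_\xi=0$ with $w_\xi-\xi\cdot y$ periodic and of mean zero. The *current* $J_\xi=\rho\nabla w_\xi$ is divergence free. Define $D=D_\theta(z)$ and $\mathcal E$ by

$$D\xi=\int J_\xi\,dy,\qquad \mathcal E(\xi)=\xi\cdot D\xi=\int\rho|\nabla w_\xi|^2=\min_{\psi\text{ periodic}}\int\rho|\xi+\nabla\psi|^2. \tag{3.3}$$

The matrix $D$ is symmetric and positive definite. It is the effective mobility of the cell.

For real $a\in C_c^\infty(\mathbb R)$, write $a^\star(t)=\int a(s)a(s+t)\,ds$.

**Lemma 3.4.** *Let $0<\theta\le\theta_0/2$ and $u_a=-\int_0^\infty a^\star(t)P_tAh\,dt$. The field $R_a$ defined by*

$$\xi\cdot R_a(z)=\int J_\xi\cdot(u_a\nabla h)\,dy,\qquad \xi\in\mathbb R^n, \tag{3.4}$$

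*is admissible.*

*Proof.* All the objects in (3.4) depend smoothly on $z$, so $R_a$ is Lipschitz. Translate $a$ so that its support lies in some $[0,S]$. For small $\eta>0$ consider

$$dY_t=-(1+\eta a(t))\nabla h(Y_t)\,dt+\sqrt{2\theta}\,dW_t.$$

In the clock $\int_0^t(1+\eta a)$, this is (2.2) with the temperature $\theta/(1+\eta a)\le\theta_0$. This time change is standard for ratchets [19], and it does not depend on $z$.

Put $F=\nabla h\cdot\nabla w_\xi$, and note that $\int\rho F=\int J_\xi\cdot\nabla h=0$. Itô's formula gives

$$\mathbb E[w_\xi(Y_S)-w_\xi(Y_0)]=-\eta\int_0^Sa(t)\,\mathbb EF(Y_t)\,dt. \tag{3.5}$$

Suppose first that $Y_0$ has law $\rho$ modulo $2\pi$. By Duhamel's formula,

$$\mathbb EF(Y_t)=-\eta\int_0^ta(s)\,\mathbb E\big[(\nabla h\cdot\nabla P_{t-s}F)(Y_s)\big]\,ds.$$

A second use of Duhamel's formula replaces the law of $Y_s$ by $\rho$, with a total error $O(\eta^2)$. Moreover,

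$$-\int\rho\,\nabla h\cdot\nabla P_{t-s}F=\theta^{-1}\int\rho\,F\,P_{t-s}Ah.$$

Hence (3.5) equals $\eta^2\theta^{-1}\xi\cdot R_a+O(\eta^3|\xi|)$.

Now precede the modulation by a period at the constant temperature $\theta$. Make it so long that the law from every initial point comes within $\eta^3$ of $\rho$ in total variation. During this period $w_\xi(Y)$ is a martingale. Thus the same formula for the expected increment holds for the whole block, from every initial point.

Repeat the block $m\ge\eta^{-3}$ times. Since $w_\xi-\xi\cdot y$ is bounded, the expected displacement is $m\eta^2\theta^{-1}(R_a+O(\eta))$. This gives (2.3). □

Formula (3.4) says that the modulation acts as a force $u_a\nabla h$ inside the cell. The next lemma shows that, at low temperature, only the component of a force along $\nabla h$ matters. For a vector field $\alpha$ on $\mathbb T^n$, put

$$[\alpha]=\sup_{K>0}\frac{|\alpha\cdot\nabla h|}{K^{3/4}}.$$

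**Lemma 3.5.** *There is $C$, depending only on $G$, such that for all sufficiently small $\theta$, all $\xi\in\mathbb Z^n\setminus\{0\}$ and all $C^1$ vector fields $\alpha$,*

$$\Big|\int J_\xi\cdot\alpha\Big|\le C\,\mathcal E(\xi)\big([\alpha]+\theta^{1/8}\|\alpha\|_{C^1}\big).$$

*Proof.* Write $w=w_\xi$ and $\mathcal E=\mathcal E(\xi)$. Since $\xi$ is integral, $w$ is well defined on $\mathbb T^n$ modulo $2\pi$. If $f$ is continuous and $2\pi$-periodic with mean $\bar f$, then $(f(w)-\bar f)\nabla w$ is the gradient of a function on $\mathbb T^n$. Since $J_\xi$ is divergence free,

$$\int f(w)\,\rho|\nabla w|^2=\bar f\,\mathcal E. \tag{3.6}$$

This identity extends to all nonnegative periodic Borel functions $f$.

*(i) A Lyapunov function.* For a local minimizer $p$ of $h$, let $B_p$ be the ball of radius $R\sqrt\theta$ about $p$. We claim that, for a suitable constant $R$, there is a smooth function $U$, bounded uniformly in $\theta$, with

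$$AU\le-c(K+\theta)^{3/4}+C\theta^{3/4}\sum_pI_{B_p}. \tag{3.7}$$

Place the origin at a critical point $p$. Write $y=y_++y_-$ according to the positive and negative eigenspaces of the Hessian. Let $\lambda>0$ be a lower bound for the moduli of the eigenvalues, and put $q_\pm=(|y_\pm|^2+\theta)^{1/2}$. For either sign, with $k$ the dimension of the eigenspace,

$$\nabla q_\pm^{3/2}=\tfrac32q_\pm^{-1/2}y_\pm,\qquad \Delta q_\pm^{3/2}=\tfrac32q_\pm^{-1/2}\Big(k-\frac{|y_\pm|^2}{2q_\pm^2}\Big).$$

It follows that

$$Aq_+^{3/2}\le\tfrac32q_+^{-1/2}\big(n\theta-\lambda|y_+|^2\big)+C|y|^{5/2}\le-cq_+^{3/2}+C\theta^{3/4}+C|y|^{5/2}.$$

If $p$ is not a local minimizer, then also

$$Aq_-^{3/2}\ge\tfrac32q_-^{-1/2}\big(\tfrac12\theta+\lambda|y_-|^2\big)-C|y|^{5/2}\ge cq_-^{3/2}-C|y|^{5/2}.$$

In that case take $U_p=\kappa q_+^{3/2}-q_-^{3/2}$ with $\kappa$ small. Since $q_-^{3/2}\ge\theta^{3/4}$, we get $AU_p\le-c(|y|^2+\theta)^{3/4}$ in a fixed ball about $p$. At a local minimizer take $U_p=q_+^{3/2}$. For large $R$, the same inequality holds with the extra term $C\theta^{3/4}I_{B_p}$.

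Set $U=bh+\sum\zeta_pU_p$, where the $\zeta_p$ are fixed cutoffs supported in these balls and equal to 1 near their centers. Differentiating the cutoffs produces bounded terms in a region where $K\ge c$. For large $b$ these are absorbed by $-bK$. The remaining term $b\theta\Delta h$ is $o(\theta^{3/4})$. This proves (3.7).

*(ii) The oscillation of $w$ near a minimizer.* We use truncations, in the manner of [3]. Let $m_p$ be a Lebesgue median of a lift of $w$ to $B_p$. Let $\langle\cdot\rangle$ denote the average over $B_p$. On this ball $\rho$ is comparable to a constant.

For $t>0$, the function $f_t=\min\{(w-m_p)_+,t\}$ vanishes on at least half of $B_p$. By (3.6), $\int_{B_p}\rho|\nabla f_t|^2\le t\mathcal E$. The Sobolev–Poincaré inequality, with an exponent $q>2$, gives

$$\langle f_t^q\rangle^{2/q}\le C\theta\langle|\nabla f_t|^2\rangle\le Ct\beta,\qquad\text{where }\ \beta=\theta\mathcal E\Big/\!\int_{B_p}\rho.$$

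So $w-m_p\ge t$ on a fraction at most $\min\{1,(C\beta/t)^{q/2}\}$ of the ball. Integrating in $t$ gives $\langle(w-m_p)_+\rangle\le C\beta$. The negative part is treated in the same way, and therefore

$$\int_{B_p}\rho\,|w-m_p|\le C\theta\mathcal E. \tag{3.8}$$

*(iii) A global bound.* Let $\Lambda(t)$ be the distance from $t$ to the set $\mathcal S=\bigcup_p(m_p+2\pi\mathbb Z)$. The measure $\Lambda''$ has bounded total variation over a period. For smooth periodic $f$ we have $A(f(w))=\theta f''(w)|\nabla w|^2$. Apply this to mollifications of $\Lambda$, and use the symmetry of $A$ together with (3.6). We obtain

$$\Big|\int\rho\,\Lambda(w)\,AU\Big|\le C\theta\mathcal E.$$

By (3.7) and (3.8), it follows that

$$\int\rho\,\Lambda(w)K^{3/4}\le C\theta\mathcal E,\qquad\int\rho\,\Lambda(w)\le C\theta^{1/4}\mathcal E. \tag{3.9}$$

*(iv) Decomposition of the current.* On each interval $[s,s+\ell]$ between consecutive points of $\mathcal S$, define

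$$\Pi(t)=\frac\ell{2\pi}\sin\frac{2\pi(t-s)}\ell,\qquad\ell(t)=\ell.$$

Then $\Pi$ is periodic and $C^1$, with $|\Pi|\le\Lambda$ and $(1-\Pi')^2\le C\Lambda/\ell$. The mean of $1/\ell(t)$ is bounded, because the number of intervals in a period is bounded. Integration by parts gives

$$\int J_\xi\cdot\alpha=\int\rho\,\Pi(w)\big(\theta^{-1}\alpha\cdot\nabla h-\nabla\cdot\alpha\big)+\int\rho\,(1-\Pi'(w))\,\nabla w\cdot\alpha.$$

By (3.9), the first integral is at most $C\mathcal E([\alpha]+\theta^{1/4}\|\alpha\|_{C^1})$ in modulus. By the Cauchy–Schwarz inequality, (3.6) and (3.9), the second is at most

$$C\|\alpha\|_\infty\Big(\int\frac{\rho|\nabla w|^2}{\ell(w)}\Big)^{1/2}\Big(\int\rho\,\Lambda(w)\Big)^{1/2}\le C\theta^{1/8}\mathcal E\|\alpha\|_\infty.\qquad\square$$

The next lemma involves only the gradient flow. For real $a\in C_c^\infty(\mathbb R)$, define a function on $\mathbb T^n\times\mathbb T^n$ by

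$$Q_a=\Big(\int a(t)\,K\circ\phi_t\,dt\Big)^2.$$

**Lemma 3.6.** *There is a residual set $\mathcal G\subset\mathcal M$ whose elements have the following properties.*

*(i) The critical points of $G(0,\cdot)$ have distinct values.*

*(ii) Let $f$ be continuous on $\mathbb T^n\times\mathbb T^n$, with $0\le f\le CK$ for some $C$. For every $\varepsilon>0$ there are $a_1,\dots,a_m$ with*

$$\Big|\sum_jQ_{a_j}-f\Big|\le\varepsilon K^{3/4}.$$

*Proof.* Property (i) is open and dense. For (ii), let $\chi$ be a smooth real function, and let $\mathcal M_\chi$ be the open set of $G\in\mathcal M$ for which $\Sigma$ misses $\operatorname{supp}\chi$. Let $\mathcal U(\chi,\varepsilon)$ consist of those $G\in\mathcal M_\chi$ for which some finite family $a_j$ satisfies

$$\sup_{K>0}K^{-3/4}\Big|\sum_jQ_{a_j}-\chi^2\Big|<\varepsilon.$$

We have $K\circ\phi_t\le e^{C|t|}K$, so $Q_a\le CK^2$, locally uniformly in $G$. The supremum is therefore continuous in $G$, and $\mathcal U(\chi,\varepsilon)$ is open. We show that it is dense in $\mathcal M_\chi$.

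Let $G_0\in\mathcal M_\chi$, with flow $\phi^0_t$ and $K_0=|\nabla G_0|^2$. By a partition of unity, write $\chi^2=\sum\chi_i^2$, where each $\chi_i$ is supported in a flow box for every $G$ near $G_0$. By openness, the $\chi_i$ can be treated one after another. We may therefore assume that, on a neighborhood $O$ of $\operatorname{supp}\chi$ whose closure misses $\Sigma$, there is a smooth function $\tau$ with $-\nabla G_0\cdot\nabla\tau=1$.

Choose a smooth $b\ge0$ with integral 1 and support in $(-t_0,t_0)$. Take $t_0$ so small that every orbit segment $\{\phi_t^0:|t|\le t_0\}$ meeting $\operatorname{supp}\chi$ lies in a fixed compact subset of $O$. By shrinking $t_0$ further, we can make

$$\tilde\chi=\int b(t)\,\chi\circ\phi^0_t\,dt$$

as close to $\chi$ as we wish in the uniform norm. Given $k\ge2$, put

$$G=G_0+\mu\chi\cos(\omega\tau),\qquad\mu=\omega^{-k-4}.$$

Then $G\to G_0$ in $C^k$ as $\omega\to\infty$, and

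$$K=K_0+2\mu\omega\chi\sin(\omega\tau)+O(\mu).$$

For $|t|\le t_0$ we also have $\phi_t-\phi_t^0=O(\mu)$. Indeed, the term linear in $\mu$ is

$$-\mu\int_0^t\big[D_y\phi^0_{t-s}\,\nabla(\chi\cos\omega\tau)\big]\circ\phi_s^0\,ds.$$

Since $\tau\circ\phi^0_s=\tau+s$ on the segments concerned, one integration by parts bounds this by $C\mu$. The remainder is $O(\mu^2\omega^3)$. As $\nabla K$ is bounded, we conclude that

$$K\circ\phi_t=K_0\circ\phi^0_t+2\mu\omega(\chi\sin\omega\tau)\circ\phi_t^0+O(\mu).$$

The last two terms vanish for initial points outside $O$.

Define real functions $a_1,a_2$ by $a_1+ia_2=(\mu\omega)^{-1}b(t)e^{i\omega t}$. Every time derivative of $K_0\circ\phi_t^0$ is $O(K_0)$, so $k+4$ integrations by parts bound the contribution of that term by $CK_0/\omega$. For the second term, we use

$$2e^{i\omega t}\sin\omega(\tau+t)=ie^{-i\omega\tau}-ie^{i\omega\tau+2i\omega t}.$$

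Since $K_0\ge c$ on $O$, the result is

$$\int(a_1+ia_2)\,K\circ\phi_t\,dt=ie^{-i\omega\tau}\tilde\chi+O(K_0/\omega).$$

Thus $Q_{a_1}+Q_{a_2}=\tilde\chi^2+O(K/\omega)$. This proves density.

Finally, for each finite union of closed balls with rational centers and radii, take a countable uniformly dense set of smooth functions supported in it. Let $\chi$ run through all these functions. Let $\mathcal G$ consist of the $G$ that satisfy (i) and lie in all the open dense sets

$$\mathcal U(\chi,1/j)\cup\big(\mathcal M\setminus\overline{\mathcal M_\chi}\big),\qquad j=1,2,\dots.$$

If $0\le f\le CK$, then $f/K^{3/4}$ is small near $\Sigma$. We may cut $f$ off there and approximate the result by one of the $\chi^2$ with support off $\Sigma$. This gives (ii). □

We can now show that the schedule imitates any force field on the large scale.

**Lemma 3.7.** *Let $G\in\mathcal G$.*

*(i) There is $C$ such that $|D\xi|\le C\mathcal E(\xi)$ for all small $\theta$ and all $\xi\in\mathbb Z^n$.*

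*(ii) Let $V$ be a smooth vector field on $\mathbb T^n$ and let $\varepsilon>0$. For every sufficiently small $\theta$ there is an admissible field $v$ with*

$$\sup_z|D_\theta(z)^{-1}v(z)-V(z)|\le\varepsilon.$$

*Proof.* Near $\Sigma$, the critical point $p$ of $G(z,\cdot)$ nearest to $y$ is locally a smooth function of $z$. Multiplying $V(z)\cdot(y-p)$ by a cutoff, we get a smooth function $\psi_V(z,y)$ such that $V-\nabla\psi_V$ vanishes near $\Sigma$. Gradients integrate to zero against $J_\xi$. Lemma 3.5, applied to $V-\nabla\psi_V$ with $V$ a coordinate vector, therefore gives (i).

For (ii), note that as $\theta\to0$ the function $u_a$ stays bounded in $C^1$ and converges uniformly to

$$u^0_a=\int_0^\infty a^\star(t)\,K\circ\phi_t\,dt.$$

Both facts follow from Gronwall's inequality, because $a^\star$ has compact support. On the other hand,

$$Q_a=2\int_{\mathbb R}\int_0^\infty a(s)a(s+t)\,\big(K\cdot K\circ\phi_t\big)\circ\phi_s\,dt\,ds.$$

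Every smooth $F$ satisfies $F\circ\phi_s-F=-\nabla h\cdot\nabla\int_0^sF\circ\phi_t\,dt$. Hence there is a smooth $\psi_a$ with

$$Q_a=2\,(u_a^0\nabla h+\nabla\psi_a)\cdot\nabla h. \tag{3.10}$$

For a large constant $b$, the function

$$f=2\,(V-\nabla\psi_V+b\nabla h)\cdot\nabla h$$

satisfies $0\le f\le CK$. Choose $a_1,\dots,a_m$ by Lemma 3.6, with a tolerance $\varepsilon'$. By Lemma 3.4 the field $v=\sum_jR_{a_j}$ is admissible. Put

$$\alpha=\sum_j(u_{a_j}\nabla h+\nabla\psi_{a_j})-(V-\nabla\psi_V+b\nabla h).$$

Then $\xi\cdot(v-DV)=\int J_\xi\cdot\alpha$. By (3.10), $[\alpha]\le\varepsilon'$ for small $\theta$, while $\|\alpha\|_{C^1}$ stays bounded. For small $\theta$, Lemma 3.5 gives

$$|\xi\cdot(v-DV)|\le C\varepsilon'\mathcal E(\xi)\qquad\text{for all }\xi\in\mathbb Z^n, \tag{3.11}$$

where $C$ depends only on $G$.

The eigenvalues of $D$ may differ by exponentially large factors, so the passage from (3.11) to the claim needs care. Fix $z$. By Minkowski's second theorem [4], there are linearly independent $\xi_1,\dots,\xi_n\in\mathbb Z^n$ with $\prod_i\mathcal E(\xi_i)\le C_n\det D$. Put $\gamma_i=D\xi_i/\mathcal E(\xi_i)$. These vectors are bounded by (i), and

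$$|\det(\gamma_1,\dots,\gamma_n)|=\frac{\det D\,|\det(\xi_1,\dots,\xi_n)|}{\prod_i\mathcal E(\xi_i)}\ge\frac1{C_n}.$$

So the matrix with rows $\gamma_i$ has a uniformly bounded inverse. By (3.11), $|\gamma_i\cdot(D^{-1}v-V)|\le C\varepsilon'$ for every $i$. Taking $\varepsilon'$ small proves (ii). □

The uniformity in $\theta$ obtained here resembles Stewart's bound for weighted projections in finite dimensions, which does not depend on the weights [21].

The last lemma supplies Step 1 of the algorithm.

**Lemma 3.8.** *Let $G\in\mathcal G$. There is a closed parallelepiped $B$, with center $0$ and nonempty interior, such that for every neighborhood $O$ of $0$ some move sends $B$ into $O$.*

*Proof.* First let $h=G(0,\cdot)$. Let $\Gamma_s\subset\mathbb R^n$ be the span of the winding vectors of the loops in $\{h<s\}$. Passing a critical value attaches one cell to the sublevel set [16], so $\dim\Gamma_s$ increases by at most one. Let $s_1<\dots<s_n$ be the values at which it increases. Choose $\xi_i\in\mathbb Z^n$ orthogonal to $\Gamma_s$ for $s<s_i$, but not for $s>s_i$. These vectors are linearly independent.

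Write $\mathcal E_i=\mathcal E(\xi_i)$ and $Z=\int e^{-h/\theta}$. If $s<s_i$, there is a periodic $\psi$ with $\xi_i+\nabla\psi=0$ on $\{h\le s\}$. By (3.3), $Z\mathcal E_i\le Ce^{-s/\theta}$.

If $s>s_i$, there is a smooth loop in $\{h<s\}$ along which $w_{\xi_i}$ changes by at least $2\pi$. The same is true of its small translates. Averaging over them and using the Cauchy–Schwarz inequality gives $Z\mathcal E_i\ge ce^{-s/\theta}$.

Consequently $\mathcal E_{i+1}/\mathcal E_i\le e^{-c/\theta}$ at $z=0$ for small $\theta$. By (3.3), replacing $0$ by $z$ changes this ratio by a factor at most $e^{C|z|/\theta}$. Use the local coordinates $x_i=\xi_i\cdot z$, and let $B_t=\{\max_i|x_i|\le t\}$. For a small $t_1$ and $B=B_{t_1}$, we have $\mathcal E_{i+1}/\mathcal E_i\to0$ uniformly on $B$.

Put $\gamma_i=D\xi_i/\mathcal E_i$. Then $\gamma_i\cdot\xi_i=1$, and Lemma 3.7(i) gives $|\gamma_i\cdot\xi_j|\le C_1$ for some $C_1\ge1$. For $j>i$,

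$$\gamma_i\cdot\xi_j=(\mathcal E_j/\mathcal E_i)\,\gamma_j\cdot\xi_i\to0\quad\text{uniformly on }B.$$

Let $b=2nC_1$, and choose a smooth $V$ equal to $-\sum_jb^jx_j\xi_j$ on $B$. Let $v$ be given by Lemma 3.7(ii). On the face $x_i=t$ of $B_t$, with $t\le t_1$,

$$\frac{\xi_i\cdot v}{\mathcal E_i}=\gamma_i\cdot D^{-1}v\le-t\Big(b^i-C_1\sum_{j<i}b^j-o(1)\Big)+C\varepsilon\le-\frac t2+C\varepsilon$$

for small $\theta$. The opposite face satisfies the mirrored inequality.

Choose $t_0\in(0,t_1)$ with $B_{t_0}\subset O$, then $\varepsilon$ with $C\varepsilon<t_0/4$, and then fix $\theta$. Along the flow of $v$, the quantity $\max_i|x_i|$ decreases at a rate bounded away from zero while it lies in $[t_0,t_1]$. The flow therefore takes $B$ into $B_{t_0}$ in finite time. □

**Proof of Theorem 3.1.** Let $\mathcal G$ be as in Lemma 3.6. Let $\mathbf z$ be a $k$-tuple of distinct points. Choose $2nk$ smooth fields whose values at $\mathbf z$ are the coordinate vectors of $\mathbb R^{nk}$ and their negatives. Apply Lemma 3.7(ii) to them, with a small error and a common $\theta$. The values at $\mathbf z$ of the resulting admissible fields positively span $\mathbb R^{nk}$. Indeed, this property survives both small errors and multiplication by the invertible matrices $D(z_i)$.

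By continuity, there are $c>0$ and a ball $N_{\mathbf z}$ about $\mathbf z$, of diameter less than $\delta/2$, with the following property. At each point of $N_{\mathbf z}$ and for each unit vector, one of these fields has component at least $c$ in that direction.

Let $N'_{\mathbf z}$ be the concentric open ball with one third of the radius. Take a starting point and a target in $N'_{\mathbf z}$. Following a suitable field for a short time decreases the distance to the target at rate at least $c/2$. Finitely many such steps bring us as close to the target as we wish, without leaving $N_{\mathbf z}$.

Divide the route $(z_1(s),\dots,z_k(s))$ into finitely many pieces, each contained in some $N'_{\mathbf z}$. Approach the ends of the pieces one after another, each time closely enough to lie in the next small ball. This gives a move under which the $k$ points stay within $\delta/2$ of their routes, up to a common change of parameter. Lemma 3.3 and a union bound give (3.1). □

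**Proof of Theorem 3.2.** Let $G\in\mathcal G$, let $B$ be as in Lemma 3.8, and let $B^\circ$ be its interior.

For $z\notin B^\circ$, apply the preceding construction to two routes. One rests at $0$, and the other goes from $z$ into $B^\circ$ without meeting $0$. We get a move that sends both $0$ and $z$ into $B^\circ$. By compactness, there are moves $\Psi_0=\mathrm{id},\Psi_1,\dots,\Psi_m$ with

$$\Psi_j(0)\in B^\circ\ \text{ for all }j,\qquad\bigcup_j\Psi_j^{-1}(B^\circ)=\mathbb T^n.$$

Choose also a finite $r/2$-net $\{z_l\}$ of $\mathbb T^n$ and moves $\Psi_l^*$ with $\operatorname{dist}(\Psi^*_l(0),z_l)<r/4$.

By Lemma 3.8 there is a move $\Phi^0$ for which $\Phi^0(B)$ is so close to $0$ that each $\Psi_j\circ\Phi^0$ maps $B$ into $B^\circ$, and each $\Psi_l^*\circ\Phi^0$ maps $B$ within $r/4$ of $z_l$. By compactness there is $\delta\in(0,r/4)$ with two properties:

- For $z\in B$, every point $\Psi_j(\Phi^0(z))$ is at distance more than $\delta$ from the complement of $B$.
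- For any $z\in\mathbb T^n$, at least one of these points is.

Apply Lemma 3.3 with this $\delta$ to the finitely many moves just constructed. We obtain schedules of length at most $CL$ with failure probability at most $e^{-c_1L}$. They work throughout an open neighborhood of $G$ in $\mathcal M$. Let $\mathcal O_r$ be the union of these neighborhoods over $G\in\mathcal G$. It is open and dense.

Run the algorithm of Section 2, and let $p_N$ be the probability that $X/L\notin B$ after $N$ rounds. The two properties of $\delta$ give

$$p_{N+1}\le\frac m{m+1}\,p_N+e^{-c_1L}.$$

In Step 5, use $\Psi_l^*\circ\Phi^0$ with $z_l$ within $r/2$ of $x^*/L$. Then

$$\mathbb P\big(\operatorname{dist}(X_T,x^*)>rL\big)\le\Big(\frac m{m+1}\Big)^N+(m+2)e^{-c_1L},\qquad T\le C(N+1)L.$$

For large $L$ and $e^{-c_1L/2}\le\varepsilon\le1/2$, the right side is at most $\varepsilon$ for some $N\le C\log(1/\varepsilon)$. This probability is an average over the random indices. So some fixed sequence of indices does at least as well for uniform $X_0$, which proves (i).

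For (ii), first keep the noise on for one unit of time. The drift is bounded uniformly in $L$, so the Gaussian upper bound for the transition density [2] applies. It shows that the law from any initial point is then at most $C_2L^n$ times the uniform law on $\Omega_L$. Continue with the schedule of (i) for the error $\varepsilon/(C_2L^n)$. This is allowed for $\varepsilon\ge e^{-c_1L/4}$ and large $L$. □

**Remark 3.9.**

1. For fixed $\varepsilon\le1/2$ and $r\le1$, the order $L$ in Theorem 3.2(i) is optimal among all schedules bounded by $\sigma_0$. A fixed fraction of the mass must travel a distance of order $L$, while $\mathbb E|X_T-X_0|\le CT+\sigma_0\sqrt{nT}$.

2. Admissibility involves only $\nabla_yG$. By Lemma 3.3, the same schedules work for $G(z,y)+f(z)$ with any smooth trend $f$, once $L$ is large. In particular, a route that passes near every point of the large scale can be prepared without knowing the trend.

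## 4 Comparison with Diminishing Diffusion

The lower bound needs no genericity. It holds even if the cooling schedule is chosen with full knowledge of $G$, $L$, $x^*$ and $T$.

**Theorem 4.1.** *For every $G\in\mathcal M$ there are $c,L_0>0$ with the following property. Let $L\ge L_0$, $x^*\in\Omega_L$, $0<r\le1$ and $0<\varepsilon\le1/2$. If $X_0$ is uniform and a nonincreasing schedule $\sigma:[0,T]\to[0,\infty)$ achieves (3.2), then*

$$T\ge c\max\{L^2,\varepsilon^{-c}\}.$$

*Proof.* Normalize the volume of $\Omega_L$ to be 1. Add a constant to $g=g_L$ so that $0\le g\le M$, where $M$ is the oscillation of $G$. We shall bound expectations of continuous functions of $X_T$, with constants independent of the schedule. By approximation, we may therefore assume that $\theta$ is a positive nonincreasing step function.

For a probability density $p$ solving (1.3), the free energy

$$\mathcal F(t)=\int gp+\theta(t)\int p\log p$$

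is nonnegative. It does not increase at the jumps of $\theta$, because $\int p\log p\ge0$. Between jumps its derivative is $-\int p\,|\nabla g+\theta\nabla\log p|^2$. The Cauchy–Schwarz inequality then gives, for Lipschitz $\varphi$,

$$\Big|\int\varphi\,p(T)-\int\varphi\,p(s)\Big|^2\le\mathcal F(s)\int_s^T\!\!\int|\nabla\varphi|^2p. \tag{4.1}$$

*(i) The bound $cL^2$.* Let $\varphi$ depend on the first coordinate only. Let it equal 1 within distance $L$ of $x_1^*$, vanish beyond distance $3L/2$, and be linear in between. Then $\int\varphi<0.4$ and $|\nabla\varphi|\le2/L$. Since $\mathcal F(0)\le M$, (4.1) gives

$$\mathbb E\varphi(X_T)\le0.4+2\sqrt{MT}/L.$$

Condition (3.2) makes the left side at least $1/2$. Hence $T\ge L^2/(400M)$.

*(ii) A family of traps.* Take $z'\in\mathbb T^n$ at distance $\pi$ from $x^*/L$, and let $y'$ minimize $G(z',\cdot)$. Consider the points $x_k\in y'+2\pi\mathbb Z^n$ with $\operatorname{dist}(x_k/L,z')\le\delta$. Let $E$ be the union of the balls of radius $\delta$ about them. Now let $\varphi$ take values in $[0,1]$, equal 1 within distance $r_1$ of the $x_k$, and vanish beyond distance $2r_1$.

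The minimum $y'$ is nondegenerate, uniformly in $z'$. Fix $r_1$ small, and then $\delta$ much smaller. For large $L$ there are $H>0$, depending only on $G$, and a level $\ell$ such that

$$|E|\ge c,\qquad|\nabla\varphi|\le C,\qquad g\le\ell\ \text{ on }E,\qquad g\ge\ell+H\ \text{ on }\operatorname{supp}\nabla\varphi.$$

The support of $\varphi$ is at distance more than $L$ from $x^*$.

With a large constant $b$, put

$$\theta_*=\frac H{2\log(b(1+T))}.$$

Let $t_*$ be the first time at which $\theta\le\theta_*$, or $T$ if there is none.

*(iii) Before $t_*$ the traps keep some mass.* The inequality $p\ge e^{-g/\theta}$ holds at time 0. It persists between jumps by the maximum principle, and across jumps because $\theta$ decreases. Hence $p(t_*)\ge e^{-M/\theta_*}$, which is also true if $t_*=0$. Let $q$ solve (1.3) with $q(t_*)=I_E/|E|$. Then

$$p(T)\ge e^{-M/\theta_*}|E|\,q(T). \tag{4.2}$$

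*(iv) After $t_*$ at least half of that mass stays.* We claim that $\int\varphi\,q(T)\ge1/2$. This is clear if $t_*=T$. Otherwise put $\lambda=1/(2\theta_*)$ and $m(t)=1/(1-\lambda\theta(t))$, so that $1<m\le2$ for $t\ge t_*$. Since $(m-1)/\theta=m\lambda$,

$$\|qe^{\lambda g}\|_{m}^{m}=\int(qe^{g/\theta})^me^{-g/\theta}.$$

This quantity does not increase while $\theta$ is constant, by convexity of the $m$th power. At a jump $m$ decreases, so the norm does not increase either. Therefore

$$\int qe^{\lambda g}\le\|q(t_*)e^{\lambda g}\|_2\le|E|^{-1/2}e^{\lambda\ell},$$

and consequently

$$\int|\nabla\varphi|^2q\le Ce^{-\lambda H}=\frac C{b(1+T)}.$$

The free energy of $q$ at time $t_*$ is at most $M+\theta_*\log(1/|E|)$, which is bounded. By (4.1), $|\int\varphi\,q(T)-1|^2\le C/b$. This proves the claim for large $b$.

Combining the claim with (4.2), we get

$$\varepsilon\ge\mathbb E\varphi(X_T)\ge\tfrac12|E|\,\big(b(1+T)\big)^{-2M/H}.$$

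By (i), $T\ge1$ for large $L$. Thus $T\ge c\,\varepsilon^{-H/(2M)}$. □

Taking $\varepsilon=e^{-cL}$ in Theorems 3.2 and 4.1 gives the exponential separation.

**Corollary 4.2.** *Let $0<r\le1$ and $G\in\mathcal O_r$, and let $x^*$ be a global minimizer of $g_L$. There are $c,c',C>0$ such that the following holds for all large $L$. Some deterministic ID schedule of length at most $CL^2$ achieves*

$$\mathbb P\big(\operatorname{dist}(X_T,x^*)>rL\big)\le e^{-cL}$$

*from every initial point. Every nonincreasing schedule that achieves this bound, even just for a uniform initial state, has length at least $e^{c'L}$.*

We do not know whether the assumption that every $G(z,\cdot)$ is Morse can be removed, or whether the patterns can be learned efficiently from evaluations of $g_L$.

## References

[1] A. Agrachev, Yu. Baryshnikov and A. Sarychev, Ensemble controllability by Lie algebraic methods, *ESAIM Control Optim. Calc. Var.*, 22, 921–938, 2016.

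[2] D. G. Aronson, Non-negative solutions of linear parabolic equations, *Ann. Scuola Norm. Sup. Pisa*, 22, 607–694, 1968.

[3] L. Boccardo and T. Gallouët, Non-linear elliptic and parabolic equations involving measure data, *J. Funct. Anal.*, 87, 149–169, 1989.

[4] J. W. S. Cassels, *An Introduction to the Geometry of Numbers*, Springer, 1959.

[5] O. Catoni, Rough large deviation estimates for simulated annealing: application to exponential schedules, *Ann. Probab.*, 20, 1109–1146, 1992.

[6] T.-S. Chiang, C.-R. Hwang and S.-J. Sheu, Diffusion for global optimization in $\mathbb R^n$, *SIAM J. Control Optim.*, 25, 737–753, 1987.

[7] S.-N. Chow, T.-S. Yang and H. Zhou, Global optimizations by intermittent diffusion, in *Chaos, CNN, Memristors and Beyond*, World Scientific, 2013.

[8] J. Dong and X. T. Tong, Replica exchange for non-convex optimization, *J. Mach. Learn. Res.*, 22, 2021.

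[9] M. I. Dykman, H. Rabitz, V. N. Smelyanskiy and B. E. Vugmeister, Resonant directed diffusion in nonadiabatically driven systems, *Phys. Rev. Lett.*, 79, 1178–1181, 1997.

[10] X. Gao, Z. Q. Xu and X. Y. Zhou, State-dependent temperature control for Langevin diffusions, *SIAM J. Control Optim.*, 60, 1250–1268, 2022.

[11] S. Geman and C.-R. Hwang, Diffusions for global optimization, *SIAM J. Control Optim.*, 24, 1031–1043, 1986.

[12] B. Hajek, Cooling schedules for optimal annealing, *Math. Oper. Res.*, 13, 311–329, 1988.

[13] R. Holley, S. Kusuoka and D. Stroock, Asymptotics of the spectral gap with applications to the theory of simulated annealing, *J. Funct. Anal.*, 83, 333–347, 1989. For the finite-state counterpart, see [12].

[14] I. Kontoyiannis and S. Meyn, Fast PAC global optimization via restarted Langevin: exploration, exploitation, and degenerate cooling, arXiv:2609.06196, 2026.

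[15] D. Márquez, Convergence rates for annealing diffusion processes, *Ann. Appl. Probab.*, 7, 1118–1139, 1997.

[16] J. Milnor, *Morse Theory*, Princeton University Press, 1963.

[17] G. Ozgul, D. Herman, J. L. Kim, S. H. Sureshbabu and S. Chakrabarti, Learning rate decay can exponentially accelerate SGD for global optimization of nonconvex functions, arXiv:2611.12769, 2026.

[18] G. A. Pavliotis, A multiscale approach to Brownian motors, *Phys. Lett. A*, 344, 331–345, 2005.

[19] P. Reimann, Brownian motors: noisy transport far from equilibrium, *Phys. Rep.*, 361, 57–265, 2002.

[20] P. Reimann, R. Bartussek, R. Häussler and P. Hänggi, Brownian motors driven by temperature oscillations, *Phys. Lett. A*, 215, 26–31, 1996.

[21] G. W. Stewart, On scaled projections and pseudoinverses, *Linear Algebra Appl.*, 112, 189–193, 1989.

[22] W. Tang and X. Y. Zhou, Simulated annealing from continuum to discretization: a convergence analysis via the Eyring–Kramers law, preprint, 2021.
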